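\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks[4]
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\bf\Large Uniform factorization theorems for the partial sum and all order statistics of i.i.d. continuous random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:}\ \ Consider $n$ independent observations from a continuous distribution. We prove that the joint distribution function of their sum and the vector of all $n$ order statistics factorizes, up to an error tending uniformly to zero, if and only if the distribution has infinite variance and is attracted to the normal law. The criterion is the same when the order statistics are taken one at a time, uniformly in the rank. In that case the least possible error is asymptotic to $1/(\pi\sqrt{2\log n})$. Student's law with two degrees of freedom has error asymptotic to $1/\sqrt{2\pi e\log n}$, and no fixed continuous law has a smaller constant in the upper limit. For the whole vector, the least possible order is $\sqrt{\log\log n/\log n}$, attained by the same law.
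\end{quote}

\section{Introduction}

How much the order statistics of a sample say about its sum is an old question in probability. Let $\{X_n,n\ge1\}$ be independent and identically distributed (i.i.d.) with distribution function $F$. Write $S_n=X_1+\cdots+X_n$, and let $M_n^{(1)}\ge\cdots\ge M_n^{(n)}$ be the order statistics of the first $n$ terms. Assume for the moment that $EX_1=0$, $EX_1^2=1$, and that $a_n(M_n^{(1)}-b_n)$ has a non-degenerate limit law $G$. The work of Chow and Teugels (1979) gives
\[
\lim_{n\to\infty}P\Big(a_n(M_n^{(1)}-b_n)\le x,\ \frac{S_n}{\sqrt n}\le y\Big)=G(x)\Phi(y),\tag{1.1}
\]
with $\Phi$ the standard normal distribution function. When the sum has a non-normal stable limit to which the right tail contributes, they found a dependent limit instead.

Relation (1.1) was carried over to strongly mixing sequences by Anderson and Turkman (1991) and Hsing (1995); see Shi (2026) for a general criterion and recent references. Hu et al. (2009) treated the $k$-th maximum of Gaussian sequences. For i.i.d. sequences with finite variance, leaving aside the Fr\'echet limit of index $2$, Li and Tan (2023, Theorem 2.5) obtained for each fixed $k$
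\[
\lim_{n\to\infty}P\Big(a_n(M_n^{(j)}-b_n)\le x_j,\ 1\le j\le k,\ \frac{S_n}{\sqrt n}\le y\Big)=H(x_1,\ldots,x_k)\Phi(y),\tag{1.2}
\]
where $H$ is the limit law of the $k$ largest terms.

Central ranks behave differently. With finite variance and a positive continuous density, the sum and a sample quantile have a correlated normal limit. For the median this goes back to Laplace; see Ferguson (1999). For infinite variance, Cs\"org\H{o} et al. (1986, 1988) used the quantile representation to determine which parts of the ordered sample produce the limit law of the sum.

These results suggest a question which, to our knowledge, has not been asked: can the factorization in (1.2) hold with $k=n$? To avoid normalizing constants, put
\[
D_n^*(F)=\sup_{x_1,\ldots,x_n,y}\Big|P\Big(\bigcap_{k=1}^n\{M_n^{(k)}\le x_k\},\,S_n\le y\Big)-P\Big(\bigcap_{k=1}^n\{M_n^{(k)}\le x_k\}\Big)P(S_n\le y)\Big|.
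\]
The corresponding quantity for one rank at a time is
\[
D_n(F)=\max_{1\le k\le n}\sup_{x,y}\big|P(M_n^{(k)}\le x,\,S_n\le y)-P(M_n^{(k)}\le x)P(S_n\le y)\big|\le D_n^*(F).
\]
Since $S_n=\sum_kM_n^{(k)}$, one might expect $D_n^*(F)\to0$ to be impossible. In Section 2 we show that it is possible, and we identify all continuous $F$ for which it happens. In Section 3 we find how small $D_n$ and $D_n^*$ can be for continuous $F$, with exact constants for $D_n$. Student's law with two degrees of freedom turns out to be extremal. That law was characterized earlier by the regression of the sample mean on the sample median (Nevzorov et al. 2003).

\section{The weak limit theorems}

From now on $F$ is continuous and $n\ge4$. The letters $c,C$ denote positive absolute constants which may change from line to line. Recall that $F$ is in the domain of attraction of the normal law if $S_n$, suitably centered and scaled, converges in distribution to $\Phi$.

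\medskip\noindent\textbf{Theorem 2.1}. {\sl For a continuous distribution function $F$, the following are equivalent:

(i) $F$ is in the domain of attraction of the normal law and $EX_1^2=\infty$;

(ii) $D_n(F)\to0$;

(iii) $D_n^*(F)\to0$.}

\medskip\noindent\textbf{Remark 2.2}. {\sl Condition (i) holds whenever the variance is infinite and $P(|X_1|>x)$ is regularly varying with index $-2$. Thus (1.2) extends to all ranks for laws on the boundary excluded in Remark 2.2 of Li and Tan (2023), and for no continuous law with finite variance. Statement (iii) concerns distribution functions. It cannot extend to all Borel sets, because the order statistics determine $S_n$.}

\medskip The sufficiency of (i) comes from a finite sample estimate. Let $Q(u)=\inf\{x:F(x)\ge u\}$, $0<u<1$, which is strictly increasing. Put
\[
w(u)=\sqrt{u(1-u)},\qquad J_K=[K/n,1-K/n],\qquad \omega(x)=\min(x^2,|x|),
\]
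and let $\beta_n(u)$ be the largest atom of the binomial law ${\rm Bin}(n-1,1-u)$. If $F$ has a finite mean $\mu$, define
\[
L(u)=\int_u^1(Q-\mu),\qquad \Gamma_n=\sup_{0<u<1}n\beta_n(u)L(u),\qquad \sigma_n^2=n\int_{J_1}(Q-\mu)^2,
\]
\[
\delta_n=\frac{\Gamma_n}{\sigma_n},\qquad R_n=n\int_{J_1^c}\omega\Big(\frac{Q-\mu}{\sigma_n}\Big).
\]
Here the integrals are with respect to Lebesgue measure and $J_1^c=(0,1)\setminus J_1$.

\medskip\noindent\textbf{Theorem 2.3}. {\sl For every continuous $F$ with finite mean and every $n\ge4$,
\[
-C\big(\delta_n^2\log(e+1/\delta_n)+R_n\big)\le D_n(F)-\frac{\delta_n}{\sqrt{2\pi}}\le C\delta_n^2\tag{2.1}
\]
and}
\[
D_n^*(F)\le C\delta_n\sqrt{\log(e+1/\delta_n)}.\tag{2.2}
\]

The proofs rest on five lemmas. We take $\mu=0$ whenever the mean is finite, and usually drop the index $n$ from $\Gamma_n,\sigma_n,\delta_n,R_n$. Write $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$, and let $N(u)=\sum_{i\le n}I(U_i>u)$. Then $\{M_n^{(k)}>x\}=\{N(F(x))\ge k\}$. We call
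\[
A=\bigcup_{j=1}^r\{N(u_j)\ge k_j\},\qquad 0<u_j<1,\quad 1\le k_j\le n,
\]
a \emph{crossing event} with levels $u_1,\ldots,u_r$.

We use the inequality of Harris (1960), in the form given by Esary et al. (1967): two coordinatewise nondecreasing functions of independent random variables, one bounded and the other integrable, have nonnegative covariance. As $F$ takes every value in $(0,1)$, it follows that $D_n^*(F)$ is the supremum of $\Cov(I(A),I(S_n>y))$ over all $y$ and all crossing events $A$. Restricting to $r=1$ gives $D_n(F)$.

Conditioning on one observation gives
\[
\Cov\big(I(N(u)\ge k),S_n\big)=nP\big({\rm Bin}(n-1,1-u)=k-1\big)L(u),\tag{2.3}
\]
so $\Gamma$ is the supremum of these covariances. We also use the classical binomial estimates
\[
c\le\beta_n(u)\big(1+\sqrt n\,w(u)\big)\le C,\qquad \sqrt{2\pi n}\,w(u)\beta_n(u)\to1\ \text{ as } nw(u)^2\to\infty.\tag{2.4}
\]

\medskip\noindent\textbf{Lemma 2.4}. {\sl Let $\mu=0$. Then $|Q|\le L/w^2$ on $(0,1)$, and on $J_1$ we have $L\le C\Gamma w/\sqrt n$ and $|Q|\le C\Gamma/(\sqrt n\,w)$. For $1\le K\le n/2$ and every interval $B\subset J_1$ of length $|B|>0$,
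\[
n\int_{J_1^c}|Q|\le C\Gamma,\qquad n\int_{J_1\setminus J_K}Q^2\le C\Gamma^2\log K,\qquad \frac n{|B|}\Big(\int_BQ\Big)^2\le C\Gamma^2.\tag{2.5}
\]
In particular, $\delta^2\ge c/\log n$.}

\medskip\noindent\textbf{Proof:} By monotonicity, $L(u)\ge(1-u)Q(u)$ and $L(u)=-\int_0^uQ\ge-uQ(u)$. Together with (2.4), this gives the pointwise bounds. Next,
\[
n\int_0^{1/n}|Q|\le nL(1/n)+2|Q(1/n)|\le C\Gamma,
\]
and the upper end is treated alike. The other two estimates follow by integrating the bound for $|Q|$, since $\int_{J_1\setminus J_K}w^{-2}\le4\log K$ and $\int_Bw^{-1}\le4\sqrt{|B|}$. For the last claim take $K=n/2$. \hfill$\Box$

\medskip The next lemma replaces $I(S_n>y)$ by a linear function of $S_n$. Its upper bound uses the comparison of covariances by monotone domination, as in Newman (1980).

\medskip\noindent\textbf{Lemma 2.5}. {\sl Let $\mu=0$ and $1\le K\le n/4$, and let $A$ be a crossing event. Take finitely many disjoint open intervals in $J_K$ which contain no level of $A$. Let $\bar Q$ equal the average of $Q$ on each of these intervals and equal $Q$ elsewhere. Put $\eta=n\sigma^{-2}\int_{J_1}\bar Q^2$. If $\eta\le3/4$, then
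\begin{align*}
\sup_y\Cov(I(A),I(S_n>y))&\le\frac{\Cov(I(A),S_n)}{\sigma\sqrt{2\pi(1-\eta)}}+\frac{C\delta}{\sqrt K},\tag{2.6}\\
\Cov(I(A),I(S_n>0))&\ge\frac{\Cov(I(A),S_n)}{\sigma\sqrt{2\pi}}-C\Big(\frac{\delta}{\sqrt K}+\eta+R\Big).\tag{2.7}
\end{align*}
If $A$ has $r\ge1$ levels and the intervals are obtained by cutting the interior of $J_K$ at these levels, then $\eta\le C\delta^2(r+\log K)$.}

\medskip\noindent\textbf{Proof:} The last assertion follows from (2.5). Let $\mathcal G$ be the $\sigma$-field which records, for each $i$, the interval containing $U_i$, or the value of $U_i$ if it lies in none. Then
\[
A\in\mathcal G,\qquad T:=E(S_n|\mathcal G)=\sum_i\bar Q(U_i),\qquad \Cov(I(A),T)=\Cov(I(A),S_n)\ge0.
\]
Given $\mathcal G$, the difference $S_n-T$ is a sum of independent centered variables bounded by $b=Q(1-K/n)-Q(K/n)\le C\Gamma/\sqrt K$. Its conditional variance $W$ is a sum of $n$ i.i.d. variables with values in $[0,b^2]$. Hence
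\[
s^2:=EW=n\int(Q-\bar Q)^2=(1-\eta)\sigma^2\ge\sigma^2/4,\qquad \Var W\le b^2s^2.
\]
Thus $E|W/s^2-1|\le b/s$ and $P(W<s^2/2)\le2b/s$. On $\{W\ge s^2/2\}$ apply the Berry--Esseen theorem conditionally, and then the bound $\sup_x|\Phi(ax)-\Phi(x)|\le C|\log a|$. For every $y$ we obtain
\[
E\Big|P(S_n>y|\mathcal G)-\Phi\Big(\frac{T-y}s\Big)\Big|\le\frac{Cb}s\le\frac{C\delta}{\sqrt K}.\tag{2.8}
\]

Both $\bar Q$ and $x\mapsto x/\sqrt{2\pi}-\Phi(x)$ are nondecreasing. By Harris' inequality,
\[
\Cov\Big(I(A),\Phi\Big(\frac{T-y}s\Big)\Big)\le\frac{\Cov(I(A),T)}{s\sqrt{2\pi}},
\]
which with (2.8) proves (2.6).

For (2.7), note that $|\Phi(x)-\frac12-x/\sqrt{2\pi}|\le\omega(x)$ and $s\le\sigma$. By (2.8), it is therefore enough to show $E\omega(T/s)\le C(\eta+R)$. Split $\xi_i=\bar Q(U_i)/s$ into $\xi_i'=\xi_iI(|\xi_i|\le1)$ and $\xi_i''=\xi_i-\xi_i'$, and center both parts. Since $E\xi_i=0$, $\omega(x+z)\le4(x^2+|z|)$ and $\omega(2x)\le4\omega(x)$,
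\[
E\omega(T/s)\le4nE(\xi_1')^2+8nE|\xi_1''|\le8nE\omega(\xi_1)\le32(\eta+R).
\]
This proves (2.7). \hfill$\Box$

\medskip To handle $n$ levels at once, we split a crossing event according to where the largest overshoot occurs. The idea is borrowed from the proof of Gaussian anti-concentration in Chernozhukov et al. (2015).

\medskip\noindent\textbf{Lemma 2.6}. {\sl Let $\mu=0$ and put $Z(u)=L(u)w(u)^{-2}\big(N(u)-n(1-u)\big)$. For any crossing event $A$ with levels $u_1,\ldots,u_r$,}
\[
\Cov(I(A),S_n)\le E\max_{j\le r}|Z(u_j)|.
\]

\noindent\textbf{Proof:} Let $\kappa$ be the smallest index $j$ maximizing $N(u_j)-k_j$. Then $A$ is the disjoint union of the events $\{\kappa=j,\ N(u_j)\ge k_j\}$.

Fix $j$ and let $\mathcal G_j$ be generated by $I(U_i>u_j)$, $i\le n$. Given $\mathcal G_j$, the $U_i$ are independent and $N(u_j)$ is constant, while every other $N(u_l)$ is nondecreasing in each $U_i$. So $I(\kappa=j)$ is conditionally nonincreasing. Also,
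\[
E(S_n|\mathcal G_j)=N(u_j)\frac{L(u_j)}{1-u_j}-(n-N(u_j))\frac{L(u_j)}{u_j}=Z(u_j).
\]
Harris' inequality gives $E(S_nI(\kappa=j)|\mathcal G_j)\le Z(u_j)P(\kappa=j|\mathcal G_j)$. Multiply by $I(N(u_j)\ge k_j)$, take expectations and sum over $j$. The result is $E(S_nI(A))\le E(Z(u_\kappa)I(A))$. \hfill$\Box$

\medskip\noindent\textbf{Lemma 2.7}. {\sl If $\mu=0$ and $\delta\le1/e$, then $E\sup_{u\in J_1}|Z(u)|\le C\Gamma\sqrt{\log(1/\delta)}$.}

\medskip\noindent\textbf{Proof:} By symmetry we need only treat $u\le1/2$. For the integers $l\ge0$ with $v_l:=2^l/n\le1/2$, put
\[
\alpha_l=L(v_l)\sqrt{n/v_l},\qquad Y_l=2^{-l/2}\sup_{u\le\min(2v_l,1/2)}|N(u)-n(1-u)|.
\]
As $L$ is concave and $L(0)=0$, the ratio $L(u)/u$ is nonincreasing. Hence $|Z(u)|\le2\max_l\alpha_lY_l$ on $[1/n,1/2]$.

Lemma 2.4 gives $\alpha_l\le C\Gamma$. From $L(u)\le L(1/n)+\int_{1/n}^u|Q|$ and Hardy's inequality,
\[
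\sum_l\alpha_l^2\le\alpha_0^2+2n\int_{1/n}^{1/2}\frac{L(u)^2}{u^2}\,du\le5n^2L(1/n)^2+16\sigma^2\le C\sigma^2.
\]
The process $N(u)/(1-u)-n$ is a martingale. Doob's inequality and Bernstein's inequality for the binomial law give $\|Y_l\|_m\le C(\sqrt m+m2^{-l/2})$ for $m\ge2$.

Take $m=2\log(1/\delta)$. Using second moments when $2^l<m$ and $m$-th moments otherwise, we get
\begin{align*}
E\max_l\alpha_lY_l&\le C\Gamma(1+\log m)+C\sqrt m\Big(\sum_l\alpha_l^m\Big)^{1/m}\\
&\le C\Gamma(1+\log m)+C\sqrt m\,\Gamma\delta^{-2/m}.
\end{align*}
Since $\delta^{-2/m}=e$, the lemma follows. \hfill$\Box$

\medskip The last lemma gives lower bounds, and its first two parts need no moment assumption. For $0<p<1/2$, let $F^{(p)}$ be the law of $Q(U_1)$ given $p<U_1<1-p$. It is continuous and has bounded support.

\medskip\noindent\textbf{Lemma 2.8}. {\sl Let $0<\varepsilon\le1/4$, $p=\varepsilon/n$ and $b=Q(1-p)-Q(p)$, and let $\tau^2$ be $n$ times the variance of $F^{(p)}$.

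(a) $D_n(F)\ge(1-2\varepsilon)D_n(F^{(p)})$, and the same holds for $D_n^*$.

(b) $D_n(F)\ge c\varepsilon b/(b+\tau)$.

(c) If $F$ has finite variance, then $\Gamma\le4\sqrt{n\Var(X_1)D_n(F)}$.}

\medskip\noindent\textbf{Proof:} (a) Replace each $U_i\in(p,1-p)$ by $1/2$, leave the others unchanged, and let $\mathcal G$ be generated by the resulting independent variables. Let $f,g$ be bounded nondecreasing functions of the sample. In
\[
\Cov(f,g)=E\Cov(f,g|\mathcal G)+\Cov\big(E(f|\mathcal G),E(g|\mathcal G)\big),
\]
both the conditional covariance and the last term are nonnegative by Harris' inequality. Keep only the event that all $U_i$ lie in $(p,1-p)$. It has probability at least $1-2\varepsilon$, and given this event the sample is i.i.d. with law $F^{(p)}$.

(b) Let $m=Q(1/2)$ and suppose $Q(1-p)-m\ge b/2$. The other case is symmetric, with the minimum in place of the maximum. Write $N=N(1-p)$. Let $X^+$ and $X^-$ have the laws of $X_1$ given $U_1>1-p$ and given $U_1\le1-p$. Let $W$ be a sum of $n-1$ copies of $X^-$, all these variables being independent.

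The probability $P(S_n>y|N=j)$ is nondecreasing in $j$, and $P(N=0)P(N\ge1)\ge c\varepsilon$. Also $X^+\ge m+b/2$ and $P(X^-\le m)\ge1/2$. Hence
\begin{align*}
\Cov(I(N\ge1),I(S_n>y))&\ge c\varepsilon\,P(W+X^-\le y<W+X^+)\\
&\ge c\varepsilon\,P(y-m-b/2<W\le y-m).
\end{align*}
With probability at least $1-\varepsilon$, none of the uniform variables defining $W$ is below $p$. Given this, $W$ has variance at most $\tau^2$, so it lies in a fixed interval of length $4\tau$ with probability at least $3/4$. Cover that interval by at most $8\tau/b+2$ half-open intervals of length $b/2$, and choose $y$ to match the most likely one.

(c) Put $a^2=\Var S_n$ and $A=\{N(u)\ge k\}$. By Hoeffding's covariance formula and Chebyshev's inequality,
\[
\Cov(I(A),S_n)=\int_{\mathbb R}\Cov(I(A),I(S_n>y))\,dy\le\int_{\mathbb R}\min\Big(D_n(F),\frac{a^2}{y^2}\Big)dy=4a\sqrt{D_n(F)}.
\]
Now use (2.3). \hfill$\Box$

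\medskip\noindent\textbf{Proof of Theorem 2.3:} By enlarging $C$ we may assume that $\delta$ is below a small absolute constant. Since $\delta^{-2}\le C\log n$, we then have $K:=\delta^{-2}\le n/4$. Apply Lemma 2.5 to $A=\{N(u)\ge k\}$, cutting $J_K$ at $u$. Here $\eta\le C\delta^2\log(1/\delta)\le3/4$. Taking suprema over $u$ and $k$ in (2.6) and (2.7), and using (2.3), we obtain (2.1).

For (2.2), choose $u_*\in J_1$ with $n\int_{1/n}^{u_*}Q^2=\sigma^2/2$. Write a crossing event as $A=A_0\cup A_1\cup A_2$, where the levels of $A_0,A_1,A_2$ lie in $J_1^c$, $[1/n,u_*]$ and $(u_*,1-1/n]$ respectively. The function $\sum_jI(A_j)-I(A)$ is nondecreasing in the sample, so
\[
\Cov(I(A),I(S_n>y))\le\sum_{j=0}^2\Cov(I(A_j),I(S_n>y)).
\]
Apply (2.6) to each term with $K=1$ and a single interval: $(1/n,1-1/n)$ for $A_0$, $(u_*,1-1/n)$ for $A_1$, and $(1/n,u_*)$ for $A_2$. In each case $\eta\le\frac12+C\delta^2\le\frac34$ by (2.5). So the $j$-th term is at most $C\sigma^{-1}\Cov(I(A_j),S_n)+C\delta$.

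For $A_0$, in the notation of the proof of Lemma 2.5,
\[
\Cov(I(A_0),S_n)\le E|T|\le n\int_0^1|\bar Q|\le2n\int_{J_1^c}|Q|\le C\Gamma.
\]
For $A_1$ and $A_2$, Lemmas 2.6 and 2.7 give the bound $C\Gamma\sqrt{\log(1/\delta)}$. This proves (2.2). \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem 2.1:} Clearly (iii) implies (ii).

Assume (ii). By Lemma 2.8(b), $D_n(F)>0$. For large $n$ apply the same inequality with $\varepsilon=\sqrt{D_n(F)}$; it gives $b/\tau\to0$. By Lindeberg's theorem, the standardized sum of $n$ observations from $F^{(p)}$ is asymptotically normal. The laws of samples from $F$ and from $F^{(p)}$ are within total variation distance $2\varepsilon\to0$. So $F$ is attracted to the normal law. By (2.4),
\[
\Gamma_n\ge c\sqrt n\,L(1/2)>0.\tag{2.9}
\]
If the variance were finite, (2.9) and Lemma 2.8(c) would keep $D_n(F)$ away from zero. Hence (i) holds.

Assume (i). Then the mean is finite, and we take it to be zero. By L\'evy's criterion (Feller 1971, Section XVII.5), $x^2P(|X_1|>x)=o(m(x))$ as $x\to\infty$, where $m(x)=EX_1^2I(|X_1|\le x)$. Put
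\[
V(v)=\int_v^{1-v}Q^2,\qquad\text{so that}\quad\sigma_n^2=nV(1/n),\quad V(0+)=\infty.
\]
For small $v$, choose $x$ with $P(|X_1|>x)=v/2$. Then $x\to\infty$ as $v\to0$, both $|Q(v)|$ and $|Q(1-v)|$ are at most $x$, and $V(v)\ge m(x)-2vx^2\sim m(x)$. Therefore
\[
v\big(Q(v)^2+Q(1-v)^2\big)=o(V(v)).
\]
The left side equals $-vV'(v)$ almost everywhere, so $V$ is slowly varying at zero. By Karamata's theorem,
\[
h(v):=\int_0^v\big(|Q(t)|+|Q(1-t)|\big)\,dt=o\big(\sqrt{vV(v)}\big).\tag{2.10}
\]
Since $L(u)\le h(\min(u,1-u))$, (2.4) gives
\[
\delta_n\le C\sup_{1/n\le v\le1/2}\frac{h(v)}{\sqrt{vV(1/n)}}.
\]
For small fixed $v_0$, the supremum over $v\le v_0$ is small by (2.10), because $V(v)\le V(1/n)$. The supremum over $v>v_0$ tends to zero because $V(1/n)\to\infty$. Thus $\delta_n\to0$, and (iii) follows from (2.2). \hfill$\Box$

\section{The optimal rate theorems}

We now determine how fast the convergence in Theorem 2.1 can be. Let $t_2$ denote Student's law with two degrees of freedom, whose distribution function is $\frac12+x/(2\sqrt{2+x^2})$.

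\medskip\noindent\textbf{Theorem 3.1}. {\sl With the infimum taken over all continuous distribution functions,}
\[
\lim_{n\to\infty}\sqrt{\log n}\,\inf_FD_n(F)=\frac1{\pi\sqrt2}.
\]

A law which is not allowed to change with $n$ cannot keep up this constant.

\medskip\noindent\textbf{Theorem 3.2}. {\sl For every continuous distribution function $F$,}
\[
\limsup_{n\to\infty}\sqrt{\log n}\,D_n(F)\ \ge\ \frac1{\sqrt{2\pi e}}\ =\ \lim_{n\to\infty}\sqrt{\log n}\,D_n(t_2).
\]

Taking all ranks jointly costs a factor of order $\sqrt{\log\log n}$.

\medskip\noindent\textbf{Theorem 3.3}. {\sl For all sufficiently large $n$, with the infimum taken over all continuous distribution functions,}
\[
c\sqrt{\frac{\log\log n}{\log n}}\le\inf_FD_n^*(F)\le D_n^*(t_2)\le C\sqrt{\frac{\log\log n}{\log n}}.
\]

\noindent\textbf{Remark 3.4}. {\sl The constants in Theorems 3.1 and 3.2 differ by the factor $\sqrt{\pi/e}\approx1.075$. The difference comes from the extreme ranks, where the counts $N(u)$ are Poisson rather than normal. For a given $n$ their effect can be removed by truncating $t_2$, but a fixed law has to serve every sample size. Theorem 3.3 determines the order of $\inf_F D_n^*(F)$ only, not a constant.}

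\medskip Two further lemmas are needed. The first reduces lower bounds to laws with bounded support.

\medskip\noindent\textbf{Lemma 3.5}. {\sl Let $F_n$ be continuous, with $d_n:=D_n(F_n)\to0$ as $n\to\infty$, possibly along a subsequence. Fix $0<\varepsilon\le1/4$, and compute $\delta$ and $R$ for the law $F_n^{(\varepsilon/n)}$. Then}
\[
d_n\ge(1-2\varepsilon-o(1))\frac{\delta}{\sqrt{2\pi}},\qquad R=O(d_n^2).
\]

\noindent\textbf{Proof:} Lemma 2.8(b) gives $b=O(d_n\tau)$. The centered quantile function of the truncated law is bounded by $b$, so $\tau^2-2b^2\le\sigma^2\le\tau^2$ and $\sigma\sim\tau$. Parts (a) and (c) of that lemma now give $\delta=O(\sqrt{d_n})\to0$. From $\omega(x)\le x^2$ and (2.5),
\[
R\le Cb\Gamma/\sigma^2=O(d_n\delta).
\]
Thus $D_n(F_n^{(\varepsilon/n)})\sim\delta/\sqrt{2\pi}$ by (2.1). Lemma 2.8(a) yields the first claim. Hence $\delta=O(d_n)$, which gives the second. \hfill$\Box$

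\medskip The second lemma explains the role of $t_2$, for which $L$ is a multiple of $w$.

\medskip\noindent\textbf{Lemma 3.6}. {\sl Let $\mu=0$, and suppose $L\le\gamma w$ on a compact interval $B\subset(0,1)$. Then}
\[
\int_BQ^2\le\gamma^2\Big(5+\frac14\int_B\frac{du}{w(u)^2}\Big).
\]

\noindent\textbf{Proof:} Let $[\,\cdot\,]$ denote the increment over $B$. We have $L'=-Q$ almost everywhere, $dQ\ge0$ and $-w''=1/(4w^3)$. Integrating by parts,
\[
\int_BQ^2=-[QL]+\int L\,dQ\le-[QL]+\gamma\int w\,dQ=[-QL+\gamma wQ+\gamma w'L]+\gamma\int_B\frac{L}{4w^3}.
\]
On $B$ we have $|Q|\le L/w^2\le\gamma/w$ and $|w'|\le1/(2w)$. So the increment is at most $5\gamma^2$. In the last integral use $L\le\gamma w$ once more. \hfill$\Box$

\medskip For $t_2$, direct calculation gives
\[
Q=-\sqrt2\,w',\qquad L=\sqrt2\,w,\qquad Q^2=\frac1{2w^2}-2,\qquad \int_v^{1-v}Q^2\sim\log\frac1v\quad(v\to0).\tag{3.1}
\]

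\noindent\textbf{Proof of Theorem 3.1:} For the upper bound take $F=t_2^{(p)}$ with $p=(\log n)/n$. By (3.1), this law has $\sigma^2\sim n\log n$. If $v=p+(1-2p)u$, then $w(v)^2=w(p)^2+(1-2p)^2w(u)^2$. Its function $L$ therefore satisfies
\[
L(u)=\sqrt2\,\frac{w(v)-w(p)}{1-2p}\le\sqrt2\,w(u)\min\Big(1,\frac{w(u)}{w(p)}\Big).
\]
When $nw(u)^2\ge\sqrt{\log n}$, (2.4) gives $n\beta_n(u)L(u)\le(1+o(1))\sqrt{n/\pi}$. Otherwise $w(u)/w(p)=O((\log n)^{-1/4})$ and $n\beta_n(u)L(u)=o(\sqrt n)$. Both estimates are uniform in $u$. Hence $\delta\le(1+o(1))/\sqrt{\pi\log n}$, and (2.1) gives the upper bound.

For the lower bound, first let $F$ be any continuous law with finite mean, and put $K=\log n$. By (2.4), $L\le\gamma w$ on $J_K$ with $\gamma=(1+o(1))\Gamma\sqrt{2\pi/n}$. Lemma 3.6 and (2.5) give
\[
\sigma^2\le n\gamma^2\big(5+\tfrac12\log n\big)+C\Gamma^2\log\log n=(\pi+o(1))\Gamma^2\log n.
\]
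Thus $\delta\ge(1-o(1))/\sqrt{\pi\log n}$, uniformly in $F$.

Now choose continuous $F_n$ with $D_n(F_n)\le\inf_FD_n(F)+1/n$. Then $D_n(F_n)\to0$ by the upper bound. Lemma 3.5 yields
\[
\liminf_{n\to\infty}\sqrt{\log n}\,D_n(F_n)\ge\frac{1-2\varepsilon}{\pi\sqrt2}.
\]
Let $\varepsilon\to0$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem 3.2:} We first check that
\[
\sup_u\sqrt n\,w(u)\beta_n(u)\to(2e)^{-1/2}.\tag{3.2}
\]
This constant is known from bounds for the Bernstein basis (Zeng 1998). By symmetry and passage to subsequences, consider $u=u_n\le1/2$ with $nu_n\to\lambda\in[0,\infty]$. If $\lambda=\infty$, the expression tends to $(2\pi)^{-1/2}<(2e)^{-1/2}$. Otherwise, by the Poisson approximation, it tends to $\max_j\lambda^{j+1/2}e^{-\lambda}/j!$. The $j$-th term is largest at $\lambda=j+\frac12$. Its value $q_j$ there satisfies
\[
\log\frac{q_{j+1}}{q_j}=\int_{j+1/2}^{j+3/2}\log t\,dt-\log(j+1)<0.
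\]
Since $q_0=(2e)^{-1/2}$, (3.2) follows.

For $t_2$, (3.1) and (3.2) give $\Gamma\sim\sqrt{n/e}$ and $\sigma^2\sim n\log n$. From $\omega(x)\le|x|^{3/2}$ we get $R=O((\log n)^{-3/4})$. The stated limit now follows from (2.1).

Suppose next that some continuous $F$ has $\limsup\sqrt{\log n}\,D_n(F)<(2\pi e)^{-1/2}$. Then Theorem 2.1 applies, and we may take $\mu=0$. As shown in its proof, $V$ is slowly varying and $\delta_n\to0$.

Use Lemma 2.8(b) with $\varepsilon=1/4$ and $n=\lceil1/(4v)\rceil$. Since $\tau^2\le2nV(1/(4n))$, we find
\[
|Q(v)|+|Q(1-v)|=O\Big(\sqrt{\frac{V(v)}{v\log(1/v)}}\Big),\qquad v\to0.
\]
By $\omega(x)\le|x|^{3/2}$ and Karamata's theorem, $R_n=O((\log n)^{-3/4})$. So (2.1) provides a number $\theta\in(0,1)$ such that
\[
\delta_n^2\le\frac{\theta}{e\log n}\quad\text{for all large }n.\tag{3.3}
\]

We show that (3.3) makes $V$ grow too slowly. Let $v=\min(u,1-u)\to0$ and take $n=\lfloor1/(2v)\rfloor$. Then $\beta_n(u)\ge(1-v)^{n-1}\to e^{-1/2}$, and therefore
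\[
L(u)^2\le\frac{\delta_n^2\,nV(1/n)}{n^2\beta_n(u)^2}\le(2\theta+o(1))\frac{V(v)}{\log(1/v)}\,w(u)^2.
\]
Put $f(t)=V(e^{-t})$. Fix $\theta'\in(\theta,1)$, and then $a>0$ with $\theta(a+20)<\theta'a$. Apply Lemma 3.6 to $[e^{-t-a},e^{-t}]$ and to its reflection about $1/2$. By slow variation we may use $\gamma^2=(2\theta+o(1))f(t)/t$ on both intervals. For large $t$ this gives
\[
f(t+a)-f(t)\le2\gamma^2\Big(5+\frac a4+o(1)\Big)\le\theta'a\,\frac{f(t)}t.
\]
Hence $f((j+1)a)\le(1+\theta'/j)f(ja)$ for large integers $j$. As $f$ is nondecreasing, $f(t)=O(t^{\theta'})$, that is, $\sigma_n^2=O(n(\log n)^{\theta'})$. By (2.9), $\delta_n^2(\log n)^{\theta'}$ is then bounded away from zero. This contradicts (3.3). \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem 3.3:} For $t_2$ we have $\delta\sim(e\log n)^{-1/2}$, so the upper bound follows from (2.2).

Write $\ell=\log n$. If the lower bound fails, there are continuous $F_n$ with $D_n^*(F_n)=o(\sqrt{(\log\ell)/\ell})$ along a subsequence. Replace $F_n$ by $F_n^{(1/(4n))}$ and center it. By Lemmas 2.8(a) and 3.5, the new laws satisfy
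\[
D_n^*=o\Big(\sqrt{\frac{\log\ell}\ell}\Big),\qquad \delta^2+R=O\Big(\frac{\log\ell}\ell\Big).\tag{3.4}
\]
We construct a crossing event which contradicts the first relation.

\emph{Choice of levels.} Put $\rho(u)=\sqrt n\,L(u)/(\sigma w(u))$ and use the coordinate $t=\log(u/(1-u))$, for which $dt=du/w^2$. By Lemma 2.4, $\rho\le C\delta$ on $J_1$, and
\[
1=\frac n{\sigma^2}\int_{J_1}Q^2\,du\le\int_{J_1}\rho^2\,dt.
\]
The $t$-length of $J_1$ is at most $2\ell$. So the part of $J_1$ where $\rho\ge1/(2\sqrt\ell)$ has $t$-measure at least $c/\delta^2$, which by (3.4) is at least a constant multiple of $\ell/\log\ell$. The $t$-measure of $J_1\setminus J_\ell$ is $O(\log\ell)$. For large $n$ we can therefore select $r=\lfloor\ell^{1/4}\rfloor$ levels $u_i\in J_\ell$, with coordinates $t_i$, such that
\[
\rho(u_i)\ge\frac1{2\sqrt\ell},\qquad |t_i-t_j|\ge\log\ell\quad(i\ne j).
\]
Define $x$ by $1-\Phi(x)=1/(4r)$, so that $x^2\sim\frac12\log\ell$. With $n'=n-1$, set
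\[
m_i=\big\lceil n'(1-u_i)+x\sqrt{n'}\,w(u_i)\big\rceil,\qquad A=\bigcup_{i=1}^r\{N(u_i)\ge m_i+1\}.
\]
Here $m_i\le n'$ for large $n$, because $x^2=o(nu_i)$.

\emph{Touching exactly one level.} Let $N'(u)=\sum_{i\le n'}I(U_i>u)$, and consider the disjoint events
\[
B_i=\{N'(u_i)=m_i,\ N'(u_j)<m_j\text{ for all }j\ne i\}.
\]
Since $nw(u_i)^2\ge\ell/2$ and $x^3=o(\sqrt\ell)$, Stirling's formula gives $P(N'(u_i)=m_i)\sim\Phi'(x)/(\sqrt n\,w(u_i))$, uniformly in $i$.

Condition on $N'(u_i)=m_i$. If $u_j>u_i$, then $N'(u_j)$ is ${\rm Bin}(m_i,(1-u_j)/(1-u_i))$. If $u_j<u_i$, then $n'-N'(u_j)$ is ${\rm Bin}(n'-m_i,u_j/u_i)$. Put $g=e^{-|t_i-t_j|/2}\le\ell^{-1/2}$. In either case the variable $(N'(u_j)-n'(1-u_j))/(\sqrt{n'}\,w(u_j))$ has conditional mean $g(x+O(\ell^{-1/2}))$ and conditional variance $(1-g^2)(1+O(x\ell^{-1/2}))$. By the Berry--Esseen theorem,
\[
\sum_{j\ne i}P\big(N'(u_j)\ge m_j\,\big|\,N'(u_i)=m_i\big)\le r\big(1-\Phi(x)+O(x\ell^{-1/2})\big)=\frac14+o(1).
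\]
Thus $P(B_i)\ge\Phi'(x)/(4\sqrt n\,w(u_i))$ for large $n$.

\emph{The covariance.} Given $U_1,\ldots,U_{n-1}$, the indicator $I(A)$ is nondecreasing in $U_n$. So the conditional expectation of $I(A)X_n$ is nonnegative. On $B_i$ we have $I(A)=I(U_n>u_i)$, and this conditional expectation equals $L(u_i)$. Using $\Phi'(x)\ge x(1-\Phi(x))$, we get
\[
\frac{\Cov(I(A),S_n)}\sigma=\frac n\sigma E(I(A)X_n)\ge\frac n\sigma\sum_{i=1}^rL(u_i)P(B_i)\ge\frac{r\Phi'(x)}{8\sqrt\ell}\ge\frac{x}{32\sqrt\ell}.
\]
Finally apply (2.7) with $K=\ell$, cutting $J_K$ at the $r$ levels. By (3.4),
\[
\frac\delta{\sqrt K}+\eta+R=O(\ell^{-3/4}\log\ell).
\]
Hence $D_n^*\ge c\sqrt{(\log\ell)/\ell}$ for large $n$, contrary to (3.4). \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{AT} Anderson, C. W., Turkman, K. F. The joint limiting distribution of sums and maxima of stationary sequences. J. Appl. Probab., 1991, 28, 33-44.

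\bibitem{CCK} Chernozhukov, V., Chetverikov, D., Kato, K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Related Fields, 2015, 162, 47-70.

\bibitem{CT} Chow, T. L., Teugels, J. L. The sum and the maximum of i.i.d. random variables. In: Proceedings of the Second Prague Symposium on Asymptotic Statistics, North-Holland, 1979, 81-92.

\bibitem{CHM88} Cs\"org\H{o}, S., Haeusler, E., Mason, D. M. A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. Adv. Appl. Math., 1988, 9, 259-333.

\bibitem{CHM86} Cs\"org\H{o}, S., Horv\'ath, L., Mason, D. M. What portion of the sample makes a partial sum asymptotically stable or normal? Probab. Theory Related Fields, 1986, 72, 1-16.

\bibitem{EPW} Esary, J. D., Proschan, F., Walkup, D. W. Association of random variables, with applications. Ann. Math. Statist., 1967, 38, 1466-1474.

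\bibitem{Fel} Feller, W. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York, 1971.

\bibitem{Fer} Ferguson, T. S. Asymptotic joint distribution of sample mean and a sample quantile. Note, UCLA, 1999.

\bibitem{Har} Harris, T. E. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960, 56, 13-20.

\bibitem{Hs} Hsing, T. A note on the asymptotic independence of the sum and maximum of strongly mixing stationary random variables. Ann. Probab., 1995, 23, 938-947.

\bibitem{HPQ} Hu, A., Peng, Z., Qi, Y. Joint behavior of point process of exceedances and partial sum from a Gaussian sequence. Metrika, 2009, 70, 279-295.

\bibitem{LT} Li, G., Tan, Z. The limit theorems on extreme order statistics and partial sums of i.i.d. random variables. arXiv:2312.09499, 2023.

\bibitem{NBA} Nevzorov, V. B., Balakrishnan, N., Ahsanullah, M. Simple characterizations of Student's $t_2$-distribution. The Statistician, 2003, 52, 395-400.

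\bibitem{New} Newman, C. M. Normal fluctuations and the FKG inequalities. Comm. Math. Phys., 1980, 74, 119-128.

\bibitem{Shi} Shi, H. A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351, 2026.

\bibitem{Z} Zeng, X.-M. Bounds for Bernstein basis functions and Meyer-K\"onig and Zeller basis functions. J. Math. Anal. Appl., 1998, 219, 364-376.

\end{thebibliography}
\end{document}
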